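# The Multiscale Single-Index Model with Degenerate Activations: Sharp Sample Exponents for Online SGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the two-layer Multiscale Single-Index Model (MSIM) when an activation has no linear Hermite component. If both activations have one, Dai and Bruna showed that online spherical SGD on the mean squared error recovers the teacher from $\tilde O(d)$ samples. We prove that this hypothesis is necessary: for smooth activations that violate it, SGD needs $\tilde\Omega(d^{3/2})$ samples. For even outer activations, under two non-vanishing conditions, the exact exponent is $3-\frac{2}{2s+1}$, where $s$ is the information exponent of the inner activation. For example, GELU followed by a cosine takes $\tilde\Theta(d^{7/3})$ samples. With $\mathrm{He}_2$ in both layers, where simulations suggested that SGD fails, it succeeds at $\tilde\Theta(d^3)$ samples. The lower bounds hold for all step sizes, even adaptive and layer-dependent ones. The upper bounds come from a fourth cumulant of size $1/d$ that the Gaussian approximation discards.

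## 1 Introduction

For a single neuron with Gaussian inputs, the cost of online SGD is set by the information exponent $s$, the degree of the first nonconstant Hermite component of the activation. Up to logarithms, the cost is $d^{\max(1,s-1)}$ samples [4]. Deeper networks are harder to analyze because their upper layers receive learned, non-Gaussian features.

The MSIM is a tractable model of this situation. For two layers, Dai and Bruna [1] proved weak recovery in $O(d\log^2d)$ samples from a favorable random initialization, followed by strong recovery. They assume that both activations have information exponent one, so that the signal dominates the error of a Gaussian approximation. They argue that this restriction is more than technical, citing a simulation in which SGD with $\mathrm{He}_2$ activations makes no progress well beyond $d^2$ samples.

In this work we quantify the cost of removing the assumption. The nearly linear rate never survives. For two families of degenerate activations we prove upper and lower bounds that match up to logarithms. In both families, the non-Gaussian correction is itself the signal that starts learning. The resulting exponents are at most three for every $s$, and in the first family they are not integers.

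**Related Works.** The model originates in [3]. Bruna [2] treats every fixed depth under the correlation loss, again with non-degenerate activations. We borrow from [2] the use of Edgeworth expansions and power sums of the weights. Single neurons with non-Gaussian product inputs are studied in [7, 8, 9], and [9] notes that a cumulant can create a coefficient of order $1/d$. It is known that powers of a link function can have a smaller information exponent, which [10] exploits by reusing samples. Here the second layer produces such a power within one-pass SGD.

Lower bounds that compare drift with gradient noise appear in [4] and, for unconstrained SGD, in [5]. Both use a fixed step size in a restricted range. Ours turns the signal-to-noise calculation of [6] into a supermartingale valid for every step size.

**Notation:** $G\sim N(0,1)$, and $h_j=\mathrm{He}_j/\sqrt{j!}$. Constants $c,C>0$ may depend on the activations and the target accuracy, but not on $d$. A tilde hides powers of $\log d$, and "w.h.p." means with probability $1-o(1)$.

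## 2 The Multiscale Single-Index Model

An input consists of independent patches $X_1,\dots,X_d\sim N(0,I_d)$. For $\beta,\theta\in\mathbb S^{d-1}$, let
$$f_{\beta,\theta}(X)=\psi\Big(\sum_{i=1}^d\theta_i\,\phi(X_i\cdot\beta)\Big).$$
Labels are generated by a teacher $(\beta^*,\theta^*)$. The following assumptions hold throughout.

**Assumption 2.1 (Regularity).** The activations are smooth, and each derivative grows at most polynomially. Moreover, $\mathbb E\phi(G)=0$, $\mathbb E\phi(G)^2=1$, and $\psi$ is not constant.

**Assumption 2.2 (Initialization).** The vectors $\beta^*,\theta^*,\beta_0,\theta_0$ are independent and uniform on the sphere.

Write $a_j$, $b_j$ and $\alpha_j$ for the coefficients of $\phi$, $\phi^2$ and $\psi$ in the basis $(h_j)$. Let $s=\min\{j\ge1:a_j\ne0\}$. The non-degeneracy assumption of [1] is $a_1\alpha_1\neq0$. If $\phi$ is even or odd, then $b_1=0$.

## 3 Main Results

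### 3.1 Setup

Let $g^\beta_t,g^\theta_t$ be the spherical gradients of $(f_{\beta,\theta}-f_{\beta^*,\theta^*})^2$ at $(\beta_t,\theta_t)$, evaluated on a fresh sample. As in [1], the updates are
$$\beta_{t+1}=\frac{\beta_t-\delta_t^\beta g_t^\beta}{\|\beta_t-\delta_t^\beta g_t^\beta\|},\qquad \theta_{t+1}=\frac{\theta_t-\delta_t^\theta g_t^\theta}{\|\theta_t-\delta_t^\theta g_t^\theta\|}.$$
The overlaps are $\rho_t=\beta_t\cdot\beta^*$ and $\chi_t=\theta_t\cdot\theta^*$.

**Theorem 3.1 (Lower bounds).** Let $\delta_t^\beta,\delta_t^\theta\ge0$ depend arbitrarily on the past and on the teacher. There is a constant $C$ such that, w.h.p.,
$$|\rho_t|\le d^{-1/(2s+1)}\qquad\text{for all }t\le d^{\,\mathsf e}/\log^Cd,$$
in each of the following cases:

- **(a)** $\mathsf e=3/2$, if $a_1\alpha_1=0$;
- **(b)** $\mathsf e=3-\frac2{2s+1}$, if $\psi$ is even;
- **(c)** $\mathsf e=3$, if $\psi$ is even and $a_1=b_1=0$.

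**Theorem 3.2 (Matching recovery).** Fix $\varepsilon\in(0,1/2)$. In each case below there is a step size, constant in time and shared by both layers, for which w.h.p.
$$\min\{|\rho_t|,|\chi_t|\}\ge1-\varepsilon\qquad\text{for some }t\le d^{\,\mathsf e}\log^Cd.$$

- **(i)** $\mathsf e=3-\frac2{2s+1}$, if $\psi$ is even and $\alpha_2b_1\neq0$. In this case $\rho_t>0$ at that time.
- **(ii)** $\mathsf e=3$, if $\psi=h_2$, $\phi$ is even or odd, $a_1=0$, $b_2\ne0$ and $\mathbb E\phi(G)^4>3$.

The signs left undetermined do not change $f_{\beta,\theta}$. Together, the theorems give the following examples.

| Inner activation | Outer activation | Samples |
|---|---|---|
| normalized GELU | $\cos$ or $h_2$ | $\tilde\Theta(d^{7/3})$ |
| $(h_s+h_{s+1})/\sqrt2$ | $\cos$ or $h_2$ | $\tilde\Theta(d^{3-2/(2s+1)})$ |
| $h_s$ with $s\ge2$ | $h_2$ | $\tilde\Theta(d^3)$ |

For the first row, write GELU as $x/2+w(x)$, with $w$ even and increasing in $|x|$. Then $b_1$ is a positive multiple of $\operatorname{Cov}(G^2,w(G))>0$. In the second row, $b_1=\sqrt{s+1}$. In the third, $b_2=\sqrt2\,s$ and $\mathbb E\phi^4\ge1+2s^2>3$.

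- *On the hypotheses of [1].* GELU with a cosine meets their normalization and boundedness conditions. Only non-degeneracy fails.
- *On the $\mathrm{He}_2$ experiment.* The lack of progress beyond $d^2$ samples agrees with Theorem 3.1(c). By Theorem 3.2(ii), SGD nevertheless learns this model.
- *On Gaussian approximation.* In both families, the Gaussian proxy loss of [1] has leading nonconstant term proportional to $\rho^{2s}\chi^2$. The usual degree count would predict $d^{2s+1}$ samples, which is too large in every case.
- *On depth.* For $s\ge5$, these networks are learned from fewer samples than online SGD needs for the single neuron $\phi(X_1\cdot\beta^*)$.

### 3.2 Main Elements of the Proof

For even $\psi$, the population dynamics near initialization are roughly
$$\dot\rho\approx\rho^{2s-1}\chi^2+\frac{b_1^2+b_2^2\rho}{d},\qquad\dot\chi\approx\rho^{2s}\chi,$$
with positive constants omitted. The $1/d$ term comes from $\sum_i\theta_i^2\theta_i^{*2}$, which is positive even when $\chi=0$.

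If $b_1\ne0$, then $\rho$ grows linearly, and $\chi$ starts to grow at the time $T_0$ solving $T_0(T_0/d)^{2s}=1$. If $b_1=0$, then $\rho$ grows exponentially on the time scale $T_0=d$. In both cases SGD uses about $dT_0^2$ samples.

#### 3.2.1 Lower Bounds

Suppose an overlap grows at relative rate at most $\Gamma$. A small step gains $\delta\Gamma$ and loses about $\delta^2d$ to normalization. No choice of $\delta$ therefore gains more than $O(\Gamma^2/d)$. We apply this to both overlaps and to every coordinate of $\theta$, which also keeps $\theta$ delocalized.

#### 3.2.2 Recovery

The difficulty is to show that $\chi$ leaves zero, because worst-case non-Gaussian errors accumulate to more than $|\chi_0|$. In case (i), we show that all power sums with an odd exponent stay small, which removes these errors. In case (ii), the loss bounds $\|\theta\|_4$, and a corrected version of $\chi$ escapes through the SGD noise.

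## 4 Conclusions and Future Directions

Non-degeneracy is necessary for nearly linear sample complexity in the two-layer MSIM, but it is not necessary for learning. We do not claim that the general exponent $3/2$ is sharp. The exact exponent remains open for outer activations that are not even. It is also open whether Theorem 3.2(ii) extends beyond $\psi=h_2$.

# Appendix

## A Conventions and Initialization Event

Let $U_i=X_i\cdot\beta$, $z_i=\phi(U_i)$ and $S=\theta\cdot z$, with stars for the teacher. Put $\ell(a,b)=(\psi(a)-\psi(b))^2$ and $L=\mathbb E\ell(S,S^*)$. For a bivariate function $F$, write $F_{jk}=\partial_1^j\partial_2^kF$.

For a function $Q$ of the parameters, $\dot Q=-\langle\nabla Q,\nabla_{\mathbb S}L\rangle$ is its population drift. Its SGD increment is $\Delta Q$, and $\mathbb E_t$ denotes expectation given the past. Since $L$ depends on $\beta$ only through $\rho$, we have $\dot\rho=-(1-\rho^2)\partial_\rho L$.

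Let $\mathcal X$ consist of $\rho$, $\chi$ and the $d$ coordinates of $\theta$. Each $x\in\mathcal X$ is the inner product of one layer with a fixed unit vector.

Set $u=\sqrt d\,\theta$, $u^*=\sqrt d\,\theta^*$, and
$$P_{jk}=\sum_i\theta_i^j\theta_i^{*k},\qquad M_{jk}=\frac1d\sum_iu_i^ju_i^{*k}.$$
Call $(j,k)$ *odd* if at least one entry is odd, and define
$$\mu_m=d^{-1/2}+\max\{|M_{jk}|:(j,k)\text{ odd},\ j+k\le m\}.$$
Note that $M_{11}=\chi$. A state is *flat* if $\|u\|_\infty,\|u^*\|_\infty\le\log^{B_0}d$ for a fixed $B_0$. Hidden logarithmic powers may depend on $B_0$.

For fixed $m$ and $c_0>0$, the following hold w.h.p. at initialization:
$$\|u\|_\infty,\|u^*\|_\infty\le2\sqrt{\log d},\qquad|\rho|,\ \mu_m\le\frac{\log d}{\sqrt d},\qquad|\chi|\ge\frac1{\sqrt d\log d},$$
$$M_{22}\ge0.9,\qquad M_{40},M_{04}\le4,\qquad\#\{i:|u_i^*|\le c_0\}\le c_0d.$$
To see this, write the vectors as normalized Gaussians and use Gaussian tails, Chebyshev's inequality and the central limit theorem. We work on this event.

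Let $c_{jk}(\rho)$ be the joint cumulant of $j$ copies of $z_1$ and $k$ copies of $z_1^*$. It is smooth on $[-1,1]$. Mehler's formula gives
$$\kappa:=c_{11}=\sum_{j\ge s}a_j^2\rho^j,\qquad c_{22}=\sum_{j\ge1}b_j^2\rho^j-2\kappa^2,\qquad c_{j1}=c_{1j}=O(|\rho|^s).\tag{1}$$
Finally, let $H(y)=\sum_j\alpha_j^2y^j$. For even $\psi$, we have $H'(0)=0$ and $2\alpha_2^2\le H''\le C$ on $[-1,1]$.

## B Proof of Continuous-Time Population Dynamics

Write $\langle F\rangle=\mathbb EF(S,S^*)$. Write $\langle F\rangle_G$ for the expectation at a standard Gaussian pair with correlation $\kappa\chi$. The next expansions are classical (cf. [11]), and we include their proofs.

**Lemma B.1.** Let the state be flat, and let $F$ be smooth with derivatives of polynomial growth. Then
$$\langle F\rangle=\langle F\rangle_G+\frac1{\sqrt d}\sum_{j+k=3}\frac{c_{jk}M_{jk}}{j!\,k!}\langle F_{jk}\rangle_G+\tilde O(1/d).\tag{2}$$
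Let $Y$ be a fixed function of $(U_i,U_i^*)$ with polynomial growth. Define $q_{jk}$ by the formal power series identity $\sum q_{jk}a^jb^k=\mathbb E[Ye^{az_i+bz_i^*}]/\mathbb E[e^{az_i+bz_i^*}]$. For fixed $m\ge0$,
$$\mathbb E[YF(S,S^*)]=\sum_{j+k\le m}q_{jk}\theta_i^j\theta_i^{*k}\langle F_{jk}\rangle+\tilde O(d^{-(m+1)/2}).\tag{3}$$

*Proof.* Replace the summands $(\theta_iz_i,\theta_i^*z_i^*)$ one at a time by Gaussians with the same covariance. Let $W_i$ be the hybrid sum without summand $i$. By Taylor's theorem, the $i$th replacement subtracts
$$\sum_{j+k=3}\frac{c_{jk}}{j!\,k!}\theta_i^j\theta_i^{*k}\,\mathbb EF_{jk}(W_i)+\tilde O(d^{-2})$$
from the expectation. This is $\tilde O(d^{-3/2})$, so the same argument applied to $F_{jk}$ gives $\mathbb EF_{jk}(W_i)=\langle F_{jk}\rangle_G+\tilde O(d^{-1/2})$. Summing over $i$ proves (2).

For (3), Taylor-expand both sides to total order $m$ around $(S-\theta_iz_i,S^*-\theta_i^*z_i^*)$, which is independent of patch $i$. The coefficients agree by the definition of $q_{jk}$. ∎

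**Lemma B.2 (Drifts).** Put $\Psi(a,b)=\psi(a)\psi(b)$ and $A=2\kappa\langle\Psi_{11}\rangle$. At every flat state,
$$\dot u_i=A(u_i^*-\chi u_i)+\tilde O(d^{-1/2}),\tag{4}$$
$$-\partial_\rho L=2\sum_{\substack{j,k\ge1\\j+k\le4}}\frac{c_{jk}'}{j!\,k!}\,d^{1-(j+k)/2}M_{jk}\langle\Psi_{jk}\rangle+\tilde O(d^{-3/2}).\tag{5}$$
If $\psi$ is even, there are $\gamma,\gamma'=O(1/d)$, independent of $i$, such that
$$A=A^0+\tilde O(|\kappa|/d),\qquad A^0:=2\kappa H'(\kappa\chi),\tag{6}$$
$$\dot u_i=A(u_i^*-\chi u_i)+\gamma u_i(u_i^2-M_{40})+\gamma'u_i(u_i^{*2}-M_{22})+\tilde O(\mu_3/d),\tag{7}$$
$$-\partial_\rho L=2\kappa'\chi H'(\kappa\chi)+\frac{c_{22}'H''(\kappa\chi)M_{22}}{2d}+\tilde O(\mu_4/d).\tag{8}$$
In that case, for each fixed odd $(j,k)$,
$$\dot\chi=A(1-\chi^2)+\tilde O(\mu_4/d),\qquad\dot M_{jk}=\tilde O(|A|+\mu_{j+k+2}/d).\tag{9}$$

*Proof.* We have $\partial_{\theta_i}L=\mathbb E[z_i\ell_{10}]$. For $Y=z_i$, the coefficients in (3) are $q_{jk}=c_{j+1,k}/(j!\,k!)$. Taking $m=3$ and projecting onto the tangent space gives
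$$\dot u_i=-\sum_{1\le j+k\le3}\frac{c_{j+1,k}\langle\ell_{j+1,k}\rangle}{j!\,k!\,d^{(j+k-1)/2}}\big(u_i^ju_i^{*k}-M_{j+1,k}u_i\big)+\tilde O(d^{-3/2}).$$
The $(1,0)$ term vanishes, and the $(0,1)$ term is $A(u_i^*-\chi u_i)$. This proves (4).

Gaussian integration by parts gives
$$-\partial_\rho L=2\sum_i\theta_i\theta_i^*\,\mathbb E[\phi'(U_i)\phi'(U_i^*)\Psi_{11}].$$
For $Y=\phi'(U_i)\phi'(U_i^*)$, it also gives the formal identity $ab\,\mathbb E[Ye^{az_i+bz_i^*}]=\partial_\rho\mathbb E[e^{az_i+bz_i^*}]$. Hence $q_{j-1,k-1}=c_{jk}'/(j!\,k!)$, and (3) with $m=2$ proves (5).

Now let $\psi$ be even. Derivatives of $\ell$ and $\Psi$ of odd total order have zero Gaussian mean. Also, $\langle\Psi_{jj}\rangle_G=H^{(j)}(\kappa\chi)$. Thus (2) gives three estimates:

- $\langle\Psi_{jj}\rangle=H^{(j)}(\kappa\chi)+\tilde O(1/d)$.
- Third derivatives of $\ell$ and $\Psi$ have mean $\tilde O(\mu_3/\sqrt d)$.
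- $\langle\ell_{31}\rangle,\langle\ell_{13}\rangle=\tilde O(\mu_3)$. These functions are odd in each variable, so their Gaussian means are $O(|\chi|)$.

Substitution proves (6)–(8). For (9), use (7) in $\dot M_{jk}=\frac jd\sum_iu_i^{j-1}u_i^{*k}\dot u_i$. The terms containing $\gamma,\gamma'$ are multiples of $M_{jk}$, $M_{j+2,k}$ and $M_{j,k+2}$, whose indices are all odd. ∎

## C Proof of Discrete-Time Online SGD Dynamics

Gradient moments and one-step expansions are collected in Lemma D.1.

### C.1 Lower Bounds

**Lemma C.1 (Confinement for arbitrary step sizes).** Fix a large enough $B_0$, and put $\eta=d^{-1/2}\log^{B_0}d$. Assign each $x\in\mathcal X$ a width $w_x\ge\eta$, with $w_\rho=o(1)$ and $w_{\theta_i}=\eta$. Let
$$\mathcal B=\{|x|\le w_x\text{ for all }x\in\mathcal X\}.$$
Suppose that $|\dot x|\le\Gamma w_x$ on $\mathcal B$ for all $x\in\mathcal X$, where $\Gamma\in[1/d,1]$. Then, for any step sizes, w.h.p. the iterates remain in $\mathcal B$ for $N=d/(\Gamma^2\log^4d)$ steps.

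*Proof.* Fix $x\in\mathcal X$. Let $v$ be its unit vector, and let $g,\delta$ be the gradient and step size of its layer. Put
$$\omega=\arctan(\delta\|g\|),\qquad\bar\omega=\min(1,\delta\sqrt d),\qquad\zeta=-\langle g,v\rangle/\|g\|,$$
with $\zeta=0$ if $g=0$. The update is exactly
$$x'=x\cos\omega+\zeta\sin\omega.$$

*Step 1: the noise.* The gradient $g^\theta$ is $\ell_{10}(S,S^*)$ times $z-S\theta$. The gradient $g^\beta$ is $\ell_{10}(S,S^*)$ times a vector that, given $(U_i)$, is an isotropic Gaussian in $\beta^\perp$ with variance $\sum_i\theta_i^2\phi'(U_i)^2$.

Since $\|z\|^2\ge d/2$ with probability $1-e^{-cd}$, both layers satisfy $|\zeta|\le\zeta_0:=d^{-1/2}\log^Cd$ with probability at least $1-d^{-10}$. This $C$ does not depend on $B_0$. Choose $B_0$ so that $\varrho:=w_x/\log^2d$ satisfies $\varrho\gg\zeta_0$ and $\varrho\ge|x_0|$.

Uniformly on $\mathcal B$, the pair $(S,S^*)$ converges in law to two independent standard Gaussians. At such a pair, $\ell_{10}$ is not almost surely zero. The variance above converges in probability to $\mathbb E\phi'(G)^2>0$. Hence $\mathbb P(\|g\|\ge c\sqrt d)\ge c$. Together with Lemma D.1, this gives
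$$\mathbb E_t(1-\cos\omega)\ge c\bar\omega^2,\qquad\mathbb E_t\omega^2\le C\bar\omega^2.$$

*Step 2: one update.* Define
$$D=-(1-\cos\omega)+\varrho^{-1}\zeta\,\mathbf 1_{\{|\zeta|\le\zeta_0\}}\sin\omega,$$
so that $|D|\le2\min(1,\omega)$. If $\delta\sqrt d\ge1$, the second term is $o(1)=o(\bar\omega^2)$. Otherwise, use $\zeta\sin\omega=-\delta\langle g,v\rangle\cos\omega$. Its mean is $\delta\dot x+O(\delta^3d)$, and $\delta^3d\le\bar\omega^2/\sqrt d$. In both cases,
$$\mathbb E_tD\le-c\bar\omega^2+\bar\omega N^{-1/2}+d^{-9}.$$
Take a small constant $c_1>0$. Using $e^y\le1+y+y^2$ for $|y|\le1$, maximizing over $\bar\omega$, and noting $N\le d^3$, we obtain
$$\mathbb E_te^{c_1D}\le1+C/N.$$

*Step 3: iteration.* Let $V_t=\exp(c_1x_t/\varrho)$. Stop this process when the iterates leave $\mathcal B$, and set it permanently to zero if $|\zeta|>\zeta_0$ at any step up to then.

If $x_t\ge\varrho$, then $V_{t+1}\le V_te^{c_1D}$. If $x_t<\varrho$, then $V_{t+1}\le e^{2c_1}$. Therefore $\mathbb EV_{t+1}\le(1+C/N)\mathbb EV_t+C$, and $\mathbb EV_t\le CN$ for $t\le N$.

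An exit through $x>w_x$ thus has probability at most $CNe^{-c_1\log^2d}+Nd^{-10}$. The same holds for $-x$. A union bound over $\mathcal X$ finishes the proof. ∎

**Proof of Theorem 3.1.** States in $\mathcal B$ are flat, so Lemma B.2 applies. Recall that $\dot\theta_i=\dot u_i/\sqrt d$ and $|\dot\chi|\le\max_i|\dot u_i|$.

*(a)* Take $w_\rho=\eta$ and $w_\chi=d^{-1/4}$. Since $A=O(|\rho|)$, (4) gives $\dot u_i=\tilde O(d^{-1/2})$.

Consider the terms of (5) with $j+k\le3$. If $a_1=0$, then $c_{jk}'=O(\eta)$. If $\alpha_1=0$, then $\langle\Psi_{jk}\rangle=\tilde O(d^{-1/2})$ by (2). The remaining terms are $\tilde O(1/d)$. Thus $\dot\rho=\tilde O(d^{-3/4})$, and we may take $\Gamma=\tilde O(d^{-1/4})$.

*(b)* Take $w_\rho=w_\chi=r:=d^{-1/(2s+1)}$. Both $A^0$ and the first term of (8) are $O(r^{2s+1})=O(1/d)$. Hence $\dot u_i,\dot\chi,\dot\rho=\tilde O(1/d)$, and we may take $\Gamma=\tilde O(1/(dr))$.

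*(c)* Take $w_\rho=\eta$ and $w_\chi=1$. By (6) and (7), $\dot u_i=\tilde O(1/d)$. By (1), every $c_{jk}'$ in (5) is $O(\eta)$. Since $s\ge2$, we have $\langle\Psi_{11}\rangle=\tilde O(1/d)$. Also, $\langle\Psi_{21}\rangle,\langle\Psi_{12}\rangle=\tilde O(d^{-1/2})$. Hence $\dot\rho=\tilde O(d^{-3/2})$, and we may take $\Gamma=\tilde O(1/d)$.

In each case Lemma C.1 gives the claimed horizon. ∎

### C.2 Recovery at the Fractional Exponent

Assume the hypotheses of Theorem 3.2(i). Replacing $\theta^*$ by $-\theta^*$ if needed, take $\chi_0>0$. Set
$$r=d^{-1/(2s+1)},\qquad T_0=dr=r^{-2s},\qquad T=T_0\log^2d,$$
$$\delta=\frac1{dT\log^Bd},\qquad N=\lfloor T/\delta\rfloor,\qquad\epsilon_d=\log^{-3}d.$$
Then $N\le d^3r^2\log^{B+4}d$ and $N\delta^2d\le\log^{-B}d$.

Let $\sigma$ be the first time that $\|u_t\|_\infty>\log d$, and put $\bar\mu_m(t)=\max_{n\le t}\mu_m(n)$. In this subsection, hidden logarithmic powers do not depend on $B$.

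**Lemma C.2 (Martingale and discretization errors).** For large enough $B$, the following hold w.h.p. For all $x\in\mathcal X$ and $t'\le t\le N$,
$$x_t-x_{t'}=\delta\sum_{n=t'}^{t-1}\big[\dot x_n+O(\epsilon_d|x_n|/T)\big]+O(\epsilon_d/\sqrt d).\tag{10}$$
For all odd $(j,k)$ with $j+k\le2s+4$, and all $t\le N\wedge\sigma$,
$$\Big|M_{jk}(t)-M_{jk}(0)-\delta\sum_{n<t}\dot M_{jk}(n)\Big|\le\epsilon_d\,\bar\mu_{j+k}(t).\tag{11}$$

*Proof.* For a martingale started at zero and $p\ge2$, the Burkholder–Doob inequality gives
$$\Big\|\max_{t\le N}|\mathcal M_t|\Big\|_p\le Cp\sqrt N\max_t\|\Delta\mathcal M_t\|_p.$$
Take $p=\log d$. If the increments have $L^p$ norm $\tilde O(\delta)$, the martingale stays within $\tilde O(d^{-1/2})\log^{-B/2}d$ with probability $1-d^{-10}$. Together with (18), this proves (10).

For (11), Lemma D.1 shows that w.h.p. every coordinate of $g=g^\theta$ is $\tilde O(1)$ at all $N$ steps. Since $M_{jk}$ is homogeneous in $\theta$, normalization changes it by $\tilde O(\delta^2d)\bar\mu_{j+k}(t)$ per step. Before normalization, its increment is
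$$\sum_{q=1}^j\binom jq(-\delta\sqrt d)^q\,\frac1d\sum_iu_i^{j-q}u_i^{*k}g_i^q.$$
The $q=1$ term has mean $\delta\dot M_{jk}$. By (3) with $Y=z_i^2$ and $m=0$, we have $\mathbb E_tg_i^2=\langle\ell_{10}^2\rangle+\tilde O(d^{-1/2})$. Since $(j-2,k)$ is odd, the $q=2$ term has mean $\tilde O(\delta^2d\,\mu_{j+k})$.

Both terms have $L^p$ norm $\tilde O(\delta)$, so the martingale bound controls their centered parts. The terms with $q\ge3$ are $\tilde O(\delta^3d^{3/2})\le\tilde O(\delta^2\sqrt d)$. Sum over the steps and take $B$ large. ∎

Let $\tau_1$ be the first time that $\chi_t\ge\sqrt r$, and set
$$J_t=\chi_0+\delta\sum_{n<t}A_n^0.$$
Since $\alpha_2\ne0$, we have $A^0\asymp\kappa^2\chi$ for $\chi\ge0$.

**Lemma C.3 (Odd moments stay small).** On the event of Lemma C.2, uniformly for $t\le\tau_1\wedge N$,
$$\chi_t=(1+o(1))J_t,\qquad\bar\mu_4(t)=\tilde O(\sqrt r),\qquad\|u_t-u_0\|_\infty=o(1),\qquad M_{22}(t)\ge\tfrac12.$$

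*Proof.* We use induction on $t$. Suppose that $t\le\sigma$ and $J_n/2\le\chi_n\le2J_n$ for $n<t$. Then $J$ is nondecreasing up to time $t$, we have $\chi_n\ge\chi_0/2$, and $J_t\le3\sqrt r$.

Insert $2|\kappa|\le r^s+\kappa^2r^{-s}$ into (6) to get
$$|A-A^0|=\tilde O(r^s/d+\kappa^2r^{s+1}).$$
Because $(s+1)/(2s+1)>1/2$, we have $\tilde O(r^{s+1})=o(\chi_0)$. Since $T/d=\tilde O(r)$, it follows that
$$\delta\sum_{n<t}|A_n-A_n^0|=o(J_t).$$
The initial odd moments are $\tilde O(\chi_0)$. Thus (9) and (11) give
$$\bar\mu_m(t)\le\tilde O(J_t)+\tilde O(r)\,\bar\mu_{m+2}(t),\qquad m=4,6,\dots,2s+4.$$
Chain these $s+1$ inequalities and use $\bar\mu_{2s+6}(t)=\tilde O(1)$. This gives $\bar\mu_4(t)=\tilde O(J_t+r^{s+1})=\tilde O(J_t)$.

Now (9) and (10) yield
$$\chi_t=J_t+o(J_t)+\tilde O(rJ_t)+O(\epsilon_d/\sqrt d)=(1+o(1))J_t.$$
Similarly, (7) and (10) yield
$$\|u_t-u_0\|_\infty=\tilde O(J_t+r)+O(\epsilon_d\log d)=o(1).$$
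Hence $t<\sigma$, which closes the induction. Finally, $\sqrt{M_{22}}$ changes by at most $\|u_t-u_0\|_\infty$. ∎

**Proof of Theorem 3.2(i).** We work on the event of Lemma C.2. Call the bracket in (10) the effective drift. The additive error in (10), and each single increment, is $o(r)$.

*Phase I: the cumulant lifts $\rho$.* Let $\tau_0$ be the first time that $|\rho_t|\ge r$. Before $\tau_0$ we have $\kappa^2\le1/T_0$. Therefore, for any fixed $C_0$ and $t\le\tau_0\wedge(C_0T_0/\delta)$, Lemma C.3 gives $\chi_t\le2e^{CC_0}\chi_0$. In particular, $t<\tau_1$.

The first term of (8) is then $\tilde O(r/d)$. Since $c_{22}'(0)=b_1^2>0$, we get $\dot\rho\ge c/d$, with $c$ independent of $C_0$. Take $C_0=2/c$. By (10), $\rho$ exits through $+r$, and $\tau_0\le C_0T_0/\delta$.

*Phase II: $\chi$ grows.* Let $\tau_0\le t<\tau_1\wedge N$. When $\rho\in[r/2,r]$, the first term of (8) is nonnegative, so the effective drift of $\rho$ is positive. Hence $\rho_t\ge r/2$ throughout this phase. It follows that $J_{t+1}\ge(1+c\delta/T_0)J_t$, and so $\tau_1\le CT_0\log d/\delta$.

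*Phase III: both overlaps approach one.* After $\tau_1$, consider flat states with $\rho\ge r/4$ and $\chi\ge\sqrt r/2$. Since $1/d=r/T_0$, equations (6), (8) and (9) give
$$\dot\rho\ge\frac{c(1-\rho^2)-\tilde O(r)}{T_0},\qquad\dot\chi\ge\frac{c\chi(1-\chi^2)-\tilde O(r)}{T_0},\qquad A\chi\ge0.$$
While an overlap is below $1-\varepsilon/2$, its effective drift is therefore at least $c/T_0$ for $\rho$, or $c\chi/T_0$ for $\chi$. By (10), the two lower constraints persist up to $\sigma\wedge N$. Unless $\sigma$ occurs first, both overlaps pass $1-\varepsilon$ and stay there within a further $CT_0\log d/\delta$ steps. This is before step $N$.

It remains to exclude $\sigma$. By (7) and (9), $u_i^\perp=u_i-\chi u_i^*$ has drift $-A\chi u_i^\perp+\tilde O(1/d)$. The first term points toward zero. The second term and the errors in (10) total $o(1)$ on every time interval. Hence $|u_i^\perp|$ never exceeds its value at $\tau_1$ by more than $o(1)$. Thus $\|u_t\|_\infty\le5\sqrt{\log d}$, and $\sigma>N$. ∎

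### C.3 Recovery at Exponent Three

**Proof of Theorem 3.2(ii).** Here $\ell(a,b)=(a^2-b^2)^2/2$ and $c_{40}=\mathbb E\phi^4-3>0$. Put $R=\kappa^2\chi^2$. The moment–cumulant formula gives, at every state,
$$L=2-2R+\tfrac12c_{40}(P_{40}+P_{04})-c_{22}(\rho)P_{22}.\tag{12}$$
The parity of $\phi$ gives $\kappa^2\le\rho\kappa\kappa'\le C\kappa^2$. Since $s\ge2$, we have $c_{22}=b_2^2\rho^2+O(\rho^4)$. Fix $\rho_*\le1/2$ so small that
$$-\rho\,\partial_\rho L\ge4R+b_2^2\rho^2P_{22}\qquad\text{for }|\rho|\le\rho_*.\tag{13}$$
In this subsection, set
$$\eta=\frac{\log d}{\sqrt d},\qquad\delta=\frac1{d^2\log^5d},\qquad N_1=\Big\lceil\frac{d\log^2d}\delta\Big\rceil,\qquad N_2=\Big\lceil\frac{\log^2d}\delta\Big\rceil.$$
Then $\|\theta^*\|_\infty\le\eta$. Let $\tau$ be the first time that $|\rho|\ge\rho_*$, capped at $N_1$. Write $\mathsf G=\|\nabla_{\mathbb S}L\|$.

*Step 1: the loss stays below $2+C/d$.* By (19), at every state,
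$$\mathbb E_t\Delta L\le-\delta\mathsf G^2+C\delta^2d,\qquad\operatorname{Var}_t\Delta L\le C_2(\delta^2\mathsf G^2+\delta^4d^2).$$
We sharpen the error in the mean by treating the terms of (12) separately.

- For $R$, equation (18) bounds it by $C\delta^2(1+dR)$.
- For $P_{40}$, normalization can only decrease the value. Expanding $\sum_i(\theta_i-\delta g_i)^4$ bounds the error above by $C\delta^2$.
- The term $c_{22}P_{22}$ has $C^2$ norm $O(\eta^2)$, so its error is at most $C\delta^2\log^2d$.

Before $\tau$, (13) gives $\mathsf G\ge R$. Also, $C\delta^2dR\le\delta R^2/2+C'\delta^3d^2$. Hence
$$\mathbb E_t\Delta L\le-\tfrac12\delta\mathsf G^2+C\delta^2\log^2d\qquad(t<\tau).$$
The positive terms, summed up to $\tau+N_2$, are $O(N_1\delta^2\log^2d+N_2\delta^2d)=o(1/d)$.

The Dubins–Savage inequality [12] states that a martingale started at zero, with conditional increment variances $v_n$, satisfies
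$$\mathbb P\Big(\exists t:\mathcal M_t\ge a+b\sum_{n<t}v_n\Big)\le\frac1{1+ab}\qquad(a,b>0).$$
Apply it to the martingale part of $L$, with $a=1/d$ and $b=1/(2C_2\delta)$. W.h.p. that part is at most $2/d+\frac\delta2\sum_{n<t}\mathsf G_n^2$ for all $t\le N_1+N_2$.

Since $L_0\le2+C/d$, we conclude that $L_t\le2+C_3/d$ for all $t\le\tau+N_2$. Call this sublevel set $\mathcal S$. Using $P_{22}\le\sqrt{P_{40}P_{04}}$ in (12) gives
$$P_{40}\le C(R+1/d)\qquad\text{on }\mathcal S.\tag{14}$$

*Step 2: the noise is nondegenerate.* Consider states in $\mathcal S$ with $R=O(1/d)$. The projections $\langle g^\beta,\beta^*\rangle$ and $\langle g^\theta,\theta^*\rangle$ equal $2S(S^2-S^{*2})Y$, where respectively
$$Y=\sum_i\theta_i\phi'(U_i)(U_i^*-\rho U_i)\qquad\text{or}\qquad Y=\sum_i(\theta_i^*-\chi\theta_i)z_i.$$
If the corresponding overlap is at most $1/2$ in absolute value, then $\operatorname{Var}Y\ge c$. By (14) and Lyapunov's theorem, every limit law of $(S,S^*,Y)$ is Gaussian, with $S,S^*$ independent and standard. The product is almost surely nonzero in the limit. Hence the projection has second moment at least $c$.

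*Step 3: $\rho$ escapes.* Let the state lie in $\mathcal S$, with $|\rho|<\rho_*$. If $R\le1/d$, then $P_{40}\le C_4/d$. Take $c_0=1/(4C_4)$ in Appendix A. By Cauchy–Schwarz, the indices with $|u_i^*|\le c_0$ carry at most half of $\|\theta\|^2$. Thus $P_{22}\ge c_0^2/(2d)$.

Whether or not $R\le1/d$, (13) now gives $\rho\dot\rho\ge c\rho^2/d$. Since $\delta d=o(1/d)$, equation (18) and Step 2 verify the hypotheses of Lemma D.2 for $Z=\rho$ and $\nu=c/d$.

The expected exit time from $\mathcal S\cap\{|\rho|<\rho_*\}$ is therefore $O(d\log d/\delta)=o(N_1)$. By Step 1, w.h.p. $|\rho_\tau|\ge\rho_*$.

*Step 4: $\chi$ escapes.* At every state, $\mathbb E_t\Delta(\rho^2)\ge-C\delta\eta^2$ and $\operatorname{Var}_t\Delta(\rho^2)\le C\delta^2$. By Doob's inequality, w.h.p. $|\rho|\ge\rho_*/2$ for the $N_2$ steps after $\tau$.

Define
$$E=\frac{c_{22}P_{13}-c_{40}P_{31}}{2\kappa^2},\qquad Z=\chi+E,$$
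where $\kappa^{-2}$ is replaced by a smooth extension on $|\rho|<\rho_*/2$. Then $\|E\|_{C^2}=O(\eta)$. For $|\rho|\ge\rho_*/2$, differentiating (12) gives
$$\dot\chi=K\chi+4\kappa^2E,\qquad K=4\kappa^2(1-\chi^2)+2c_{40}P_{40}-2c_{22}P_{22}.\tag{15}$$

Work on $\mathcal S\cap\{|\rho|\ge\rho_*/2,\ |\chi|<1/2\}$, where $K\ge c$. We have $|P_{13}|\le\eta^2$, $|P_{31}|\le\eta\sqrt{P_{40}}$ and $P_{60}\le P_{40}^{3/2}$. Together with (14), these give
$$|E|\le C\eta(\eta+|\chi|),\qquad|K-4\kappa^2|\le C(\chi^2+\eta^2),\qquad\mathsf G\le C(|\chi|+d^{-3/4}).$$
In particular, $|\chi|\le2|Z|+C\eta^2$. Since $|\dot E|\le C\eta\mathsf G$, equations (15), (18) and (19) imply
$$\mathbb E_t\Delta Z=\delta\big[(K+o(1))Z+O(\eta d^{-3/4})\big].\tag{16}$$
Because $\eta^2d^{-3/2}=o(\delta)$, it follows that $Z\,\mathbb E_t\Delta Z\ge c\delta Z^2-o(\delta^2)$.

Moreover, $\Delta Z=-\delta\langle g^\theta,\theta^*\rangle+o(\delta)$ in $L^3$, and Step 2 applies whenever $|Z|\le d^{-1/2}$. Lemma D.2 with constant $\nu$ bounds the expected exit time by $O(\log d/\delta)=o(N_2)$. So w.h.p. $|\chi|$ reaches $1/2$ before $\tau+N_2$, while $|\rho|\ge\rho_*/2$.

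*Step 5: strong recovery.* For $|\rho|\ge\rho_*/4$ and $|\chi|\ge1/4$, equation (12) and $c_{40}>0$ give
$$\operatorname{sgn}(\rho)\dot\rho\ge c(1-\rho^2)-C\eta,\qquad\operatorname{sgn}(\chi)\dot\chi\ge c(1-\chi^2)-C\eta.$$
Over $C/\delta$ steps, the martingale and normalization errors are $o(1)$ w.h.p. Both absolute overlaps therefore exceed $1-\varepsilon$ after that many further steps. The total is $O(d^3\log^7d)$. ∎

## D Auxiliary Lemmas

**Lemma D.1 (Gradient bounds and one-step expansions).** For either layer, every vector $v$ and every $p\ge2$,
$$\|\langle g,v\rangle\|_{L^p}\le Cp^C\|v\|,\qquad\big\|\|g\|\big\|_{L^p}\le Cp^C\sqrt d.\tag{17}$$
For $x\in\mathcal X$,
$$\mathbb E_t\Delta x=\delta\dot x+O(\delta^2d|x|+\delta^3d).\tag{18}$$
Let $\|Q\|_{C^2}$ bound the value, gradient and Hessian operator norm of $Q$ on the product of unit balls. With $g=(g^\beta,g^\theta)$ and a common step size,
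$$\Delta Q=-\delta\langle\nabla Q,g\rangle+O(\|Q\|_{C^2}\,\delta^2\|g\|^2).\tag{19}$$

*Proof.* The variables $S$ and $S^*$ are weighted sums of i.i.d. centered variables. Each $\langle g,v\rangle$ is $\ell_{10}(S,S^*)$ times another such sum. The inequality $\|\sum_iv_i\xi_i\|_p\le C\sqrt p\,\|v\|\,\|\xi_1\|_p$, Hölder's inequality and polynomial growth give (17).

For a layer $w$, the gradient is orthogonal to $w$. Hence
$$w'=w-\delta g-\lambda w',\qquad0\le\lambda\le\tfrac12\delta^2\|g\|^2,\qquad\|w'-w\|\le\delta\|g\|.$$
Equation (18) follows from this and $|x'|\le|x|+\delta|\langle g,v\rangle|$. Taylor's theorem gives (19). ∎

**Lemma D.2 (Escape from an unstable point).** Let $\delta\ge d^{-3}$ and $\nu\in(0,1]$ satisfy $\delta/\nu=o(1/d)$. Let $Z_t\in[-2,2]$ be adapted. Suppose that, uniformly before a stopping time $\tau'$,
$$Z_t\,\mathbb E_t\Delta Z\ge\nu\delta Z_t^2-o(\delta^2),\qquad\mathbb E_t|\Delta Z|^3\le C\delta^3,$$
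and that $\mathbb E_t(\Delta Z)^2\ge c\delta^2$ whenever $|Z_t|\le d^{-1/2}$. Then $\mathbb E\tau'=O(\log d/(\nu\delta))$.

*Proof.* Write $v_t=\mathbb E_t(\Delta Z)^2\le C_1\delta^2$. Set $q=2C_1\delta/\nu$ and $V(z)=\log(z^2+q)$. Since $|V'''|\le Cq^{-3/2}$, Taylor's theorem gives
$$\mathbb E_t\Delta V\ge\frac{2\nu\delta Z_t^2+v_t-2v_tZ_t^2/q-o(\delta^2)}{Z_t^2+q}-C(\nu\delta)^{3/2}.$$
The numerator is at least $\nu\delta Z_t^2+v_t-o(\delta^2)$. If $Z_t^2\le q$, then $v_t\ge c\delta^2$. Otherwise, $\nu\delta Z_t^2\ge2C_1\delta^2$. In both cases $\mathbb E_t\Delta V\ge c\nu\delta$ for large $d$.

The range of $V$ on $[-2,2]$ has length $O(\log d)$, so optional stopping proves the claim. ∎
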